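# COLLUSION-PROOF LEARNING IN STRATEGIC BANDITS: LINEAR CONTRACTS ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that chooses products by their reported features faces providers who may lie, and who may agree among themselves on how to lie. We determine which contracts let the platform succeed anyway. In strategic linear contextual bandits whose arms have equal but unknown noise variance, a continuous contract permits sublinear regret against every stable cartel if and only if it pays $\alpha r-\eta$ for a reward $r$, with $\alpha>0$. For the contract $r-\eta$, we give an algorithm whose regret under any behavior of the $K$ arms is at most $\widetilde O(K^2T^{4/5})$ plus the sum of their deviation incentives. Reports are unrestricted, the optimal arm may change in every round, and no gap is assumed. The fee $\eta$ is arbitrary, and may be so high that every arm wants to avoid selection. A lower bound shows that both the exponent $4/5$ and the coefficient one on the deviation incentives are optimal against cartels.

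## 1 INTRODUCTION

In a strategic contextual bandit, each arm privately observes its features and reports whatever serves it best. The learner selects one arm and observes a noisy reward. Kleine Buening et al. (2024) and Verma et al. (2025) study the *flat* contract, under which the selected arm earns 1.

Anonymous (2027) proposes paying the selected arm its reward minus a fee, $r-\eta$. That paper bounds the regret of its algorithm, PALinUCB, by $\mathrm{poly}(\log T)$ plus a multiple of the optimal arm's incentive to deviate. The bound has three conditions: one arm is optimal in every context, misreports are smaller than the gaps, and the fee is below the optimal arm's mean. When the fee is too high, PALinUCB has equilibria with linear regret.

The motivating claim of that work is that $r-\eta$ aligns the arms with the learner better than the flat contract does. Its analysis does not yet separate the two. The regret proof uses only that the optimal arm's payoff per selection lies between two positive constants, which also holds for the flat contract.

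We identify what the contract achieves. Under $r-\eta$, the arms' total utility equals a constant minus the learner's regret. Suppose each arm can secure a certain utility by reporting honestly, whatever the others do, and these amounts add up to almost the largest possible total. Then any behavior with large regret leaves some arm worse off than honesty would. This argument covers cartels as well as Nash equilibria. The difficulty is to provide the guarantees with noisy feedback, no prior, and no payments beyond the fixed contract.

### 1.1 Contributions

- **An algorithm for every fee and all reports.** The Pairwise Wager Ledger (PWL) has regret at most $\widetilde O(K^2T^{4/5})+\sum_i\mathrm{Expl}_i$, where $\mathrm{Expl}_i$ is arm $i$'s deviation incentive (Theorem 5). It needs none of the three conditions above. It needs one new condition, equal noise variance across arms, which cannot simply be dropped.
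- **The optimal rate against cartels.** For every fee, every finite-precision algorithm has an instance with a stable cartel that causes regret $\Omega(T^{4/5})$ (Theorem 7).
- **Uniqueness of the contract.** Every continuous contract other than $\alpha r-\eta$ with $\alpha>0$ admits stable cartels with linear regret (Theorem 8). The flat contract fails even without noise.

### 1.2 Related Work

**Linear Contextual Bandits** PWL starts from inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), in the log-barrier form of Foster et al. (2020). We prove a second-order expansion of this rule that holds for perturbations of any size.

**Mechanism Design and Strategic Learning** Obtaining collusion-proofness from individual utility guarantees, with pairwise compensation for externalities, is an idea of Csóka (2021, 2025). Those mechanisms use transfers or reported distributions. Che & Kim (2006) neutralize collusion by making the agents residual claimants. Jackson & Sonnenschein (2007) replace money by linking decisions, and Dai et al. (2025) use audits in place of money and priors. A recent preprint (arXiv:2612.46168) studies payment risk and the use of future traffic under noisy feedback. Our bets on squared error are self-financed wagers in the sense of Lambert et al. (2008). Our cartels follow the mediators of Monderer & Tennenholtz (2009). Carroll (2015) and Walton & Carroll (2022) justify linear contracts by robustness to unknown actions; Theorem 8 justifies them by robustness to collusion.

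**Bandits With Strategic Arms** OptGTM (Kleine Buening et al., 2024) and COBRA (Verma et al., 2025) obtain $\sqrt T$-type regret under restrictions that exclude under-reporting. Kleine Buening et al. explain the obstacle: an arm can blend its good and bad rounds to imitate a steady arm. This imitation is the starting point of our lower bound. Li & Zhong (2026) study best arm identification. Appendix E compares the regret guarantees.

## 2 PROBLEM FORMULATION

We write $[K]=\{1,\dots,K\}$ with $K\ge2$, and set $\mathrm{sgn}(0)=0$.

### 2.1 Linear Contextual Bandits

A context sequence $\omega=(c_1,\dots,c_T)$ is drawn from an arbitrary distribution unknown to the learner. In round $t$, arm $i$ has true feature $x_i^{c_t}\in\mathbb R^d$ and mean $\mu_{t,i}=\langle\theta^*,x_i^{c_t}\rangle$. Both vectors have norm at most 1. Each arm reports any vector $x_{t,i}$ in the unit ball. The learner must select an arm $i_t$, and observes $r_t=\mu_{t,i_t}+\xi_t$.

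Let $\mathcal F_t$ contain $\omega$, all earlier rounds, and the reports of round $t$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$.

**Assumption 1.** *Given $\mathcal F_t$ and $i_t$, the noise $\xi_t$ has mean zero and is 1-sub-Gaussian. Its conditional variance $\nu_t$ does not depend on $i_t$.*

This holds for i.i.d. additive noise. The variance is unknown and may change with time, and the shape of the noise may differ across arms.

### 2.2 Strategic Arms, Nash Equilibrium and Cartels

**Strategies** An *ordinary strategy* chooses reports, possibly at random, from the arm's own features and reports so far and the public history of selections, selected reports and rewards. As in Anonymous (2027), arms know $\theta^*$. The *honest* strategy reports $(\mu_{t,i},0,\dots,0)$. A *plan* for a set of arms chooses their reports jointly. It may use shared randomness, all past play, and the whole of $\omega$.

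**Utility Function of Arms** A contract is a function $w:\mathbb R\to\mathbb R$. Under a plan $\boldsymbol\sigma$ for all arms,
$$U_i(\boldsymbol\sigma)=\mathbb E\sum_{t=1}^T\mathbf 1\{i_t=i\}\,w(r_t).$$
Unless stated otherwise, $w(r)=r-\eta$ for a known $\eta\in\mathbb R$.

**Definition 2** (Stable agreement). *An* agreement *consists of a plan $\boldsymbol\sigma$ for all arms and, for each $i$, a fallback plan $\boldsymbol\sigma^{-i}$ that the others follow if arm $i$ declines to join. The deviation incentive of arm $i$ is*
$$\mathrm{Expl}_i=\sup_{\sigma_i'}U_i(\sigma_i',\boldsymbol\sigma^{-i})-U_i(\boldsymbol\sigma),$$
*where $\sigma_i'$ ranges over ordinary strategies. The agreement is* $\rho$-stable *if $\mathrm{Expl}_i\le\rho$ for all $i$, and* stable *if it is 0-stable.*

A profile of ordinary strategies is an agreement in which the fallback plans leave the other arms' strategies unchanged. It is $\rho$-stable exactly when it is a $\rho$-Nash equilibrium. Coarse correlated equilibria are also stable agreements.

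### 2.3 Strategic Regret

The regret is $R_T(\boldsymbol\sigma)=\mathbb E\sum_t(\max_i\mu_{t,i}-\mu_{t,i_t})$. Let $W^*=\mathbb E\sum_t(\max_i\mu_{t,i}-\eta)$. Under the contract $r-\eta$, every plan satisfies
$$\sum_{i}U_i(\boldsymbol\sigma)=W^*-R_T(\boldsymbol\sigma).\tag{1}$$

An algorithm has *finite precision* if it reads each report only through a finite partition of the report space. The partition may be arbitrarily fine and may depend on $T$. This excludes games such as "the largest integer wins", in which guarantees hold only because no equilibrium exists.

**Definition 3** (Collusion-proof contract). *A contract is* collusion-proof *if the following holds for all $K$, $d$ and $M\ge1$, with $M$ replacing 1 as the bound on features, reports and the sub-Gaussian parameter. There are finite-precision algorithms with regret $o(T)$, uniformly over all instances with well-defined utilities and all stable agreements.*

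## 3 LEARNER'S ALGORITHM: PWL

Let $C_0\ge1$ be a sufficiently large absolute constant, and set
$$\tau=T^{-1/5},\quad G=2+|\eta|,\quad\delta=\frac1{GT},\quad B=C_0T^{4/5}\log(KGT),\quad N=\lceil4K^2B\rceil.$$
For $m\in\mathbb R^K$, let $\lambda(m)$ be the unique number above $\max_jm_j$ for which the quantities
$$p_i(m)=\frac{\tau}{\lambda(m)-m_i}$$
sum to one. For $p=p(m)$ and $i\ne j$, let $h_{ij}=p_i^2p_j^2/(\tau\|p\|_2^2)$.

PWL treats $p(m)$ as the arms' entitlement when they claim means $m$. It keeps a ledger $Q_{ij}=-Q_{ji}$ of the utility that arm $j$ owes arm $i$. All debts are repaid in selection probability.

**Algorithm 1** Pairwise Wager Ledger (PWL)

If $N>T$, select uniformly at random throughout. Otherwise set $Q=0$, and let the set of *solvent* arms be $\mathcal S=[K]$.

For $t=1,\dots,T-N$:

1. For $i\in\mathcal S$, let $m_i$ be the first coordinate of $x_{t,i}$, rounded toward zero to a multiple of $\delta$. For $i\notin\mathcal S$, let $m_i=\eta$. Put $p=p(m)$ and $v=\lambda(m)-\eta$.
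2. Draw $i_t\sim\pi$ and observe $r_t$. Here $\pi_i=p_i$ for $i\notin\mathcal S$, and
$$\pi_i=p_i+\tfrac12\,\mathrm{sgn}(v)\sum_{j\in\mathcal S}p_ip_j\,\mathrm{sgn}(Q_{ij})\qquad(i\in\mathcal S).$$
3. For $j\in\mathcal S$, put $\hat e_j=\mathbf 1\{i_t=j\}(r_t-m_j)/\pi_j$ and $\hat\ell_j=\mathbf 1\{i_t=j\}(r_t-m_j)^2/\pi_j$.
4. For all distinct $i,j\in\mathcal S$, simultaneously add to $Q_{ij}$ the amount
$$X_{ij}=v\,h_{ij}(\hat e_i-\hat e_j)+\frac{|v|p_ip_j}{\tau^2}(\hat\ell_j-\hat\ell_i)-\frac{|v|p_ip_j}{2}\,\mathrm{sgn}(Q_{ij}).\tag{2}$$
5. Remove from $\mathcal S$ every $j$ with $Q_{ij}>GB$ for some $i$.

*Settlement.* Clip each $Q_{ij}$ to $[-2GB,2GB]$, and let $b_i$ be the sum over $j$ of the clipped values. In each of the last $N$ rounds, select arm $i$ with probability $\frac1K-\frac{\eta}{1+\eta^2}\frac{b_i}{N}$.

The number $v$ approximates the value of a selection. The first term of (2) compensates the first-order effect of a false claim. The second is a wager on which arm predicts its own reward better, and the unknown variance cancels in it. The third records the repayment made in step 2. When $v<0$, a debtor repays by taking selections off its creditor.

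PWL has finite precision. Each round needs one scalar root and $O(K^2)$ further operations.

## 4 THEORETICAL RESULTS

Let $\varepsilon_T=CK^2T^{4/5}\log(KGT)$ for a suitable absolute constant $C$. Our first result gives the individual guarantees. It is proved in Appendix B.

**Theorem 4.** *Under Assumption 1, for every instance and every $\eta\in\mathbb R$, there are numbers $V_1,\dots,V_K$ with $\sum_iV_i\ge W^*-\varepsilon_T$ such that the following holds under PWL. If arm $i$ is honest, then $U_i\ge V_i$ against every plan of the other arms.*

The regret bound follows in Appendix C.

**Theorem 5.** *Under Assumption 1, for every $\eta\in\mathbb R$ and every agreement, PWL satisfies*
$$R_T(\boldsymbol\sigma)\le\varepsilon_T+\sum_{i=1}^K\mathrm{Expl}_i.$$
*In particular, the regret is at most $\varepsilon_T+K\rho$ at every $\rho$-stable agreement, and hence at every $\rho$-Nash equilibrium. The honest profile has regret at most $\varepsilon_T$, and no coalition can raise its total utility by more than $\varepsilon_T$ by leaving it.*

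Thus a fee above all the means does not force linear regret, although it does for PALinUCB (Anonymous, 2027, Theorem 16).

**Remark 6.** *The platform need not give away the whole reward. The contract $1+\alpha r$ is a multiple of $r-\eta$ with $\eta=-1/\alpha$. For $\alpha\in(0,1]$, its regret at $\rho$-stable agreements is therefore $O(K^2T^{4/5}\log(KT/\alpha))+K\rho/\alpha$. If arms already value each selection at 1, a share $\alpha=T^{-1/5}$ costs at most $T^{4/5}$ in expectation and preserves the rate for all $\rho\le T^{3/5}$.*

The next two theorems are proved in Appendix D.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for all $K,d,T,\eta$ and $\rho\ge0$. For every finite-precision algorithm, there is an instance satisfying Assumption 1 and a $\rho$-stable agreement with*
$$R_T\ge\min\Big\{cT^{4/5}+K\rho,\ \tfrac18\lfloor T/K\rfloor\Big\}.$$
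*The learner may know $\theta^*$ and the noise variance.*

For fixed $K$, the minimax regret over $\rho$-stable agreements is therefore $\widetilde\Theta(\min\{T,\,T^{4/5}+\rho\})$, whatever the fee.

**Theorem 8.** *A continuous contract is collusion-proof if and only if $w(r)=\alpha r-\eta$ with $\alpha>0$. For every other continuous $w$, there are constants $M$ and $c_w>0$ such that every finite-precision algorithm has an instance and a stable agreement with regret at least $c_w\lfloor T/K\rfloor$.*

**Remark 9.** *Three comments clarify the scope of the lower bounds.*

*(a) Assumption 1 cannot simply be dropped. With rewards in $\{-1,1\}$, the divergence in Lemma 15 is zero. The same proof with $k=T$ and $g=1/300$ then gives regret $\Omega(\lfloor T/K\rfloor)$.*

*(b) For $K\ge3$ and $d\ge2$, the cartel in Theorem 7 need only pool its members' information. Give each arm a 2-out-of-$K$ share of $\omega$ (Shamir, 1979) in a feature coordinate orthogonal to $\theta^*$. Each fallback plan can recover $\omega$, while the departing arm's share is independent of it.*

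*(c) The proof of Theorem 8 is unchanged if all plans must be lotteries over ordinary strategies. It does use that the learner must select an arm in every round.*

## 5 CONCLUSION

Among continuous contracts, a positive linear share of the reward is exactly what makes learning possible against cartels. The fee does not affect the optimal exponent, which is $4/5$. We have not determined the optimal dependence on $K$. Theorem 7 also does not exclude a smaller exponent for algorithms that need only perform well at ordinary Nash equilibria.

## APPENDIX OVERVIEW

Appendix A proves two properties of the allocation rule. Appendices B and C prove the upper bounds. Appendix D constructs the cartels for the lower bounds. Appendix E compares guarantees.

## A NOTATIONS AND TECHNICAL LEMMAS

The definitions give
$$\max_jm_j<\lambda(m)\le\max_jm_j+K\tau,\qquad\sum_ip_i(m)m_i=\lambda(m)-K\tau,\qquad h_{ij}\le\frac{p_ip_j}{2\tau}.\tag{3}$$
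The last inequality uses $\|p\|_2^2\ge2p_ip_j$.

**Lemma 10.** *Let $m,e\in\mathbb R^K$, $p=p(m)$, $q=p(m+e)$ and $Z=\sum_jp_je_j^2/\tau^2$. Then for every $i$,*
$$\Big|q_i-p_i-\sum_{j\ne i}h_{ij}(e_i-e_j)\Big|\le p_iZ.$$

*Proof.* Let $y=\lambda(m+e)-\lambda(m)$. Since $\tau/p_j-\tau/q_j=e_j-y$,
$$q_j-p_j=p_jq_j(e_j-y)/\tau.\tag{4}$$
Summing over $j$ shows that $y$ is the mean of the $e_j$ with weights $p_jq_j$. Hence
$$\sum_jp_jq_j(e_j-y)^2\le\sum_jp_jq_je_j^2\le\tau^2Z.$$
With $\beta_j=p_j^2q_j(e_j-y)^2/\tau^2$, this reads $\sum_j\beta_j/p_j\le Z$.

Substituting (4) into its own right side gives $q_j-p_j=p_j^2(e_j-y)/\tau+\beta_j$. Summing again gives $\sum_jp_j^2(e_j-y)/\tau=-\sum_j\beta_j$. Writing $e_i-e_j=(e_i-y)-(e_j-y)$, we obtain
$$q_i-p_i-\sum_{j\ne i}h_{ij}(e_i-e_j)=\beta_i-\frac{p_i^2}{\|p\|_2^2}\sum_j\beta_j.$$
Both terms of this difference lie in $[0,p_iZ]$. For the second, use $\sum_j\beta_j\le Z\max_jp_j$ and $p_i\max_jp_j\le\|p\|_2^2$. □

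**Lemma 11.** *Let $\tilde\mu$ be obtained from $\mu$ by replacing some coordinates other than $i$ by $\eta$. Then*
$$p_i(\tilde\mu)(\mu_i-\eta)\ge p_i(\mu)(\mu_i-\eta)-K\tau.$$

*Proof.* Let $J$ be the set of replaced coordinates, which we may assume is nonempty. Write $p=p(\mu)$, $q=p(\tilde\mu)$ and $\tilde\lambda=\lambda(\tilde\mu)>\max\{\eta,\mu_i\}$.

If $\mu_i\le\eta$, then $q_i(\eta-\mu_i)\le q_i(\tilde\lambda-\mu_i)=\tau$, which suffices. If $\mu_i>\eta$ and $\tilde\lambda\le\lambda(\mu)$, then $q_i\ge p_i$. In the remaining case $q_j\le p_j$ for all $j\notin J$, so
$$p_i-q_i\le\sum_{j\notin J}(p_j-q_j)\le\sum_{j\in J}q_j\le\frac{K\tau}{\tilde\lambda-\eta}\le\frac{K\tau}{\mu_i-\eta}.\qquad\square$$

## B STRATEGY-ROBUST UTILITY BOUND

If $N>T$, Theorem 4 holds with $V_i$ equal to arm $i$'s utility under uniform selection, since $2T\le2N\le\varepsilon_T$. So assume $N\le T$. Then $T^{1/5}\ge4K^2$, and
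$$K\tau\le1,\qquad|v|\le G,\qquad\delta\le\tau/4,\qquad G\delta/\tau\le\tau.$$

By antisymmetry of $Q$, the vector $\pi$ sums to one, and $p_i/2\le\pi_i\le3p_i/2$. The settlement probabilities also sum to one. They are nonnegative because $|b_i|\le2KGB$ and $G|\eta|/(1+\eta^2)\le2$.

In a round $t\le T-N$, let $e_j=\mu_{t,j}-m_j$ for solvent arms and $e_j=0$ for the others. A solvent arm has $\mathbb E_t\hat e_j=e_j$ and $\mathbb E_t\hat\ell_j=e_j^2+\nu_t$. Thus, for solvent $i\ne j$,
$$\mathbb E_tX_{ij}=v\,h_{ij}(e_i-e_j)+\frac{|v|p_ip_j}{\tau^2}(e_j^2-e_i^2)-\frac{|v|p_ip_j}2\,\mathrm{sgn}(Q_{ij}).\tag{5}$$

From now on arm $i$ is honest, so $|e_i|\le\delta$. The other arms follow any plan. The next lemma is a drift argument in the style of Hajek (1982).

**Lemma 12.** *Arm $i$ is removed with probability at most $1/(GT)$. Moreover, the final ledger before clipping satisfies $\sum_j\mathbb EQ_{ij}\le\mathbb Eb_i+K$.*

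*Proof.* Fix $j\ne i$, and let $Y_t$ be the debt $Q_{ji}$ after round $t$. Consider a round in which both arms are solvent. Put $X=X_{ji}$ and $\psi=|v|p_ip_j$.

**Drift.** If $Y_{t-1}>0$, then (3) and (5) give
$$\mathbb E_tX\le\psi\Big[\Big(\frac{|e_j|}{2\tau}-\frac{e_j^2}{\tau^2}\Big)+\Big(\frac{|e_i|}{2\tau}+\frac{e_i^2}{\tau^2}\Big)-\frac12\Big]\le\psi\Big[\frac1{16}+\frac3{16}-\frac12\Big]=-\frac\psi4.$$

**Fluctuation.** Let $H=2(3+|\xi_t|)^2$. If $i_t\in\{i,j\}$, then $|r_t-m_{i_t}|\le2+|\xi_t|$, and (2) gives $|X|\le\psi H/(\tau^2p_{i_t})$. Otherwise $|X|\le\psi/2$. In all cases $|X|\le GH/\tau^2$.

By sub-Gaussianity, there are absolute constants $c_1,C_1>0$ with $\mathbb E[H^2e^{c_1H}\mid\mathcal F_t,i_t]\le C_1$. Put $c_2=\min\{c_1,1/(8C_1)\}$ and $\gamma=c_2\tau^4/G$. Then $\mathbb E_te^{\gamma|X|}\le C_1$. Since $\psi\le G\min\{p_i,p_j\}$, also
$$\mathbb E_t\big[X^2e^{\gamma|X|}\big]\le\frac{C_1\psi^2}{\tau^4}\Big(\frac{\pi_i}{p_i^2}+\frac{\pi_j}{p_j^2}+1\Big)\le\frac{4C_1G\psi}{\tau^4}.$$

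**Removal.** We use $e^x\le1+x+x^2e^{|x|}/2$. When $Y_{t-1}>0$, it gives
$$\mathbb E_te^{\gamma X}\le1-\gamma\psi/4+2C_1c_2\gamma\psi\le1.$$
When $Y_{t-1}\le0$, we have $\mathbb E_te^{\gamma Y_t}\le C_1$. Once either arm is removed, $Y_t$ stays constant. So in every case $\mathbb E_te^{\gamma Y_t}\le e^{\gamma Y_{t-1}}+C_1$, and therefore $\mathbb Ee^{\gamma Y_{T-N}}\le1+C_1T$.

If arm $i$ is removed for its debt to $j$, then $Y_{T-N}>GB$. Markov's inequality and a union bound over $j$ bound the probability of removal by $K(1+C_1T)(KGT)^{-c_2C_0}$. This is at most $1/(GT)$ for large $C_0$.

**Clipping.** An entry stops changing once its absolute value exceeds $GB$. So it exceeds $GB$ by at most one increment. Using $x_+\le e^{\gamma x}/\gamma$ and summing over rounds,
$$\mathbb E(|Q_{ij}|-2GB)_+\le TC_1\gamma^{-1}e^{-\gamma GB}\le1$$
for large $C_0$. Summing over $j$ proves the second claim. □

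**Lemma 13.** *In every round $t\le T-N$ in which arm $i$ is solvent,*
$$(p_i(\mu_t)-\pi_i)(\mu_{t,i}-\eta)\le\sum_{j\in\mathcal S\setminus\{i\}}\mathbb E_tX_{ij}+3K\tau.$$

*Proof.* Let $q=p(m+e)$. The vector $m+e$ is $\mu_t$ with the coordinates of removed arms replaced by $\eta$. By Lemma 11, replacing $p_i(\mu_t)$ by $q_i$ costs at most $K\tau$.

Next, $\mu_{t,i}-\eta=v+(e_i-\tau/p_i)$. The second summand contributes
$$(q_i-\pi_i)(e_i-\tau/p_i)\le\delta+\tau\pi_i/p_i\le2\tau.$$
For the first, Lemma 10 and the definition of $\pi$ give
$$(q_i-\pi_i)v\le v\sum_{j\ne i}h_{ij}(e_i-e_j)+\frac{|v|p_i}{\tau^2}\sum_jp_je_j^2-\frac{|v|}2\sum_{j\in\mathcal S}p_ip_j\,\mathrm{sgn}(Q_{ij}).$$
By (5), the right side equals $\sum_{j\in\mathcal S\setminus\{i\}}\mathbb E_tX_{ij}$ plus
$$ve_i\sum_{j\notin\mathcal S}h_{ij}+\frac{|v|p_ie_i^2}{\tau^2}\sum_{j\in\mathcal S}p_j\le\frac{G\delta}{2\tau}+\frac{G\delta^2}{\tau^2}\le\tau.$$
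The total error is at most $K\tau+3\tau\le3K\tau$. □

**Proof of Theorem 4.** Define
$$\Phi_i=\mathbb E\Big[\sum_{t\le T-N}p_i(\mu_t)(\mu_{t,i}-\eta)+\frac1K\sum_{t>T-N}(\mu_{t,i}-\eta)\Big].$$
Contexts are exogenous, so $\Phi_i$ does not depend on any arm's behavior. By (3), $\sum_i\Phi_i\ge W^*-K\tau T-2N$.

Sum Lemma 13 over the rounds in which arm $i$ is solvent. Each round after removal adds at most $G$ to its shortfall relative to $\Phi_i$. By Lemma 12, the expected shortfall over the first $T-N$ rounds is at most
$$\mathbb Eb_i+K+3K\tau T+1.$$

In a settlement round, the arm's expected gain over uniform selection is
$$\frac{b_i}N\cdot\frac{\eta(\eta-\mu_{t,i})}{1+\eta^2}=\frac{b_i}N\Big(1-\frac{1+\eta\mu_{t,i}}{1+\eta^2}\Big)\ge\frac{b_i-8KB}N.$$
Here we used $|b_i|\le2KGB$ and $G(1+|\eta|)\le4(1+\eta^2)$. Adding the two phases cancels $\mathbb Eb_i$, so
$$U_i\ge V_i:=\Phi_i-(3K\tau T+8KB+K+1).$$
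Summing over $i$ gives $\sum_iV_i\ge W^*-\varepsilon_T$. □

## C PROOF OF THEOREM 5

Honesty is an ordinary strategy. Applying Theorem 4 to the fallback plan $\boldsymbol\sigma^{-i}$ gives $U_i(\boldsymbol\sigma)+\mathrm{Expl}_i\ge V_i$. Summing and using (1),
$$R_T(\boldsymbol\sigma)\le W^*-\sum_iV_i+\sum_i\mathrm{Expl}_i\le\varepsilon_T+\sum_i\mathrm{Expl}_i.$$

At the honest profile $U_i\ge V_i$ for all $i$, so the regret is at most $\varepsilon_T$. If a coalition $J$ deviates while the others stay honest, its total utility is at most $W^*-\sum_{j\notin J}V_j\le\sum_{i\in J}V_i+\varepsilon_T$. □

## D NEGATIVE RESULTS: WHEN CARTELS SUCCEED

### D.1 Security Levels

Fix a finite-precision algorithm and a finite set $\Omega$ of context sequences, with finitely supported rewards. In all our instances $\theta^*=(1,0,\dots,0)$, and an arm with mean $\mu$ has true feature $\mu\theta^*$.

Choose one representative report from each cell of the algorithm's partition, and restrict the arms to these. This loses nothing: if a departing arm sends another report, the algorithm treats it as its representative, and we let fallback plans do the same. The game is now finite, so strategies and plans are lotteries over finitely many deterministic ones.

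For an ordinary strategy $\sigma_i$, let $\underline U_i(\sigma_i,\omega)$ be its least utility on $\omega$ over all plans of the other arms. As a minimum of finitely many linear functions, it is concave and continuous in $\sigma_i$. For a distribution $P$ on $\Omega$, define
$$\underline V_i(P)=\max_{\sigma_i}\mathbb E_{\omega\sim P}\,\underline U_i(\sigma_i,\omega),$$
and let $\sigma_i^P$ be a maximizer.

Plans may depend on $\omega$. So von Neumann's minimax theorem gives a fallback plan against which arm $i$ earns at most $\underline V_i(P)$. We always use these fallback plans. A plan is then $\rho$-stable whenever $U_i\ge\underline V_i(P)-\rho$ for all $i$. In particular, the profile $\boldsymbol\sigma^P$ is stable.

The next lemma uses a stationary distribution, as in Hart & Schmeidler (1989).

**Lemma 14.** *For each $j\in[K]$, let $\boldsymbol\sigma^{(j)}$ be a profile in which every arm $i\ne j$ plays $\sigma_i^P$. Suppose that for every $j$,*
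$$\sum_iU_i(\boldsymbol\sigma^{(j)})\ge\sum_i\underline V_i(P)-K\rho.$$
*Then some lottery over $\boldsymbol\sigma^{(1)},\dots,\boldsymbol\sigma^{(K)}$ is $\rho$-stable.*

*Proof.* Put $z_{ji}=U_i(\boldsymbol\sigma^{(j)})-\underline V_i(P)+\rho$. This matrix has nonnegative off-diagonal entries and nonnegative row sums. Let $\kappa$ be a stationary distribution of the continuous-time Markov chain that jumps from $j$ to $i\ne j$ at rate $z_{ji}$. Then
$$\sum_{j\ne i}\kappa_jz_{ji}=\kappa_i\sum_{l\ne i}z_{il}\ge-\kappa_iz_{ii}.$$
So $\sum_j\kappa_jz_{ji}\ge0$ for every $i$. □

**The rotation instance.** Take three reward laws $\mathcal L^+,\mathcal L^0,\mathcal L^-$ with equal variances and strictly decreasing means. In round $t$, the arm $j\equiv t\pmod K$ has law $\mathcal L^+$ or $\mathcal L^-$, according to a fresh fair coin. All other arms have law $\mathcal L^0$.

Call an arm *mute* if it always sends the same report. Suppose arm $j$ is mute and the others use ordinary strategies. In each of arm $j$'s rounds, the learner's choice is then independent of that round's coin. So it selects a suboptimal arm with probability $1/2$ in each of at least $\lfloor T/K\rfloor$ rounds.

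### D.2 Proof of Theorem 7

For $|\mu|\le1/2$, let $\mathcal L_\mu$ be the law on $\{-1,0,1\}$ with
$$\mathcal L_\mu(\pm1)=\tfrac12\big(\tfrac12+\mu^2\pm\mu\big),\qquad\mathcal L_\mu(0)=\tfrac12-\mu^2.$$
It has mean $\mu$ and variance $1/2$, and each probability is at least $1/8$. These laws satisfy Assumption 1.

Let $\mu_0=1/4$ if $\eta\le0$, and $\mu_0=-1/4$ otherwise. Put $s=\mathrm{sgn}(\mu_0-\eta)$ and $\Gamma=|\mu_0-\eta|\ge1/4$. Arms $2,\dots,K$ always have mean $\mu_0$. Arm 1 has mean $\mu_0+sy_t$, where $|y_t|\le1/100$.

Say that arm 1 *wins* round $t$ if $s=1$ and it is selected, or if $s=-1$ and it is not selected. Up to a constant depending only on $\omega$, its utility is the expected sum of $\Gamma+y_t$ over the rounds it wins. Each win is thus worth between $0.96\Gamma$ and $1.04\Gamma$. The learner has regret $|y_t|$ if arm 1 wins with $y_t<0$ or loses with $y_t>0$.

Let $k=\lceil T^{4/5}\rceil$ and $g=k^{-1/4}/300$, and split time into windows of length $k$. In a *flat* window $\mathsf F$, we set $y_t=g$. In a *mixed* window $\mathsf M$, the $y_t$ are independent and uniform on $\{3g,-g\}$. For a word $u$ over $\{\mathsf F,\mathsf M\}$ of length at most $\lfloor T/k\rfloor$, the instance $I(u)$ follows $u$ and has $y_t=-1/100$ afterwards. Let $\Omega_1$ contain all sequences that these instances can produce.

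The idea is that any window may be arm 1's last competitive one. The learner therefore cannot rely on later windows to deter imitation.

**Lemma 15.** *Let $\boldsymbol\sigma$ be a profile of ordinary strategies. Suppose that on every $\omega\in\Omega_1$, its regret is at most $a$ and arm 1 gains at most $a$ from any deviation. Then $a\ge10^{-4}T^{4/5}$.*

*Proof.* We may assume $a\le k/500$. We build a word in which every window has expected regret at least $0.1gk$. Neither the algorithm nor $\boldsymbol\sigma$ sees the future, so appending letters does not change the regret of earlier windows.

Given the current word $u$, let $n_{\mathsf F}$ and $n_{\mathsf M}$ be arm 1's expected numbers of wins in the next window under $\boldsymbol\sigma$, in $I(u\mathsf F)$ and $I(u\mathsf M)$ respectively. If $n_{\mathsf F}\le0.9k$, append $\mathsf F$.

Otherwise, consider this deviation in $I(u\mathsf M)$. Arm 1 runs $\sigma_1$, but in the new window feeds it the features of a flat window. Through the end of that window, play differs from play under $\boldsymbol\sigma$ in $I(u\mathsf F)$ only in arm 1's reward law. With $\mu=\mu_0+sg$, that law is $\frac12(\mathcal L_{\mu+2g}+\mathcal L_{\mu-2g})$ instead of $\mathcal L_\mu$.

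The three probabilities differ by $2g^2$, $-4g^2$ and $2g^2$. So the $\chi^2$ divergence, and hence the KL divergence, is at most $192g^4$ per round. By the chain rule and Pinsker's inequality, the two laws of play are within total variation $\sqrt{96kg^4}<0.01$. The deviation therefore wins at least $0.89k$ rounds of the window in expectation.

Earlier windows give arm 1 the same utility with or without the deviation, and later wins have positive value. Under $\boldsymbol\sigma$, each win after the window costs regret $1/100$, so there are at most $100a$ such wins in expectation. Averaging the hypothesis over $I(u\mathsf M)$ gives
$$0.96\Gamma\cdot0.89k\le1.04\Gamma(n_{\mathsf M}+100a)+a.$$
Since $\Gamma\ge1/4$, we get $n_{\mathsf M}\ge0.82k-104a\ge0.6k$. Only $k/2$ rounds of the window have $y_t=3g$ in expectation. So at least $0.1k$ expected wins occur when $y_t=-g$, and we append $\mathsf M$.

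After $\lfloor T/k\rfloor\ge T/(2k)$ windows, the expected regret is at least $gT/20$. Hence $a\ge gT/20\ge10^{-4}T^{4/5}$. □

We now prove the theorem. Let $P^0$ be the rotation instance with laws $\mathcal L_{1/2},\mathcal L_0,\mathcal L_{-1/2}$. Let $\Omega$ be the union of its support and $\Omega_1$. Define the deficit
$$D(P)=\mathbb E_PW^*(\omega)-\sum_i\underline V_i(P).$$
It is nonnegative by (1) applied to $\boldsymbol\sigma^P$. It is concave because each $\underline V_i$ is a maximum of linear functions of $P$.

**A distribution with large deficit.** Let $P^1$ maximize $D$ among distributions on $\Omega_1$, and put $a=D(P^1)$. The function
$$(\boldsymbol\sigma,P)\mapsto\mathbb E_P\Big[\sum_i\underline U_i(\sigma_i,\omega)-W^*(\omega)\Big]$$
is continuous, concave in $\boldsymbol\sigma$ and linear in $P$, on compact convex sets. Its maximum over $\boldsymbol\sigma$ is $-D(P)$. The minimax theorem gives a single profile $\boldsymbol\sigma$ with
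$$\sum_i\underline U_i(\sigma_i,\omega)\ge W^*(\omega)-a\qquad\text{for all }\omega\in\Omega_1.$$
By (1), its regret on each such $\omega$ is at most $a$. Any deviation of arm 1 earns at most
$$W^*(\omega)-\sum_{j\ne1}\underline U_j(\sigma_j,\omega)\le\underline U_1(\sigma_1,\omega)+a,$$
and so gains at most $a$. Lemma 15 yields $a\ge10^{-4}T^{4/5}$.

**The cartel.** Take $P=(P^0+P^1)/2$. By concavity, $D(P)\ge a/2$. Put
$$R=\min\big\{D(P)+K\rho,\ \tfrac18\lfloor T/K\rfloor\big\}.$$
If $\boldsymbol\sigma^P$ has regret at least $R$, we are done.

Otherwise, note that muting any one arm $j$ gives regret at least $\frac18\lfloor T/K\rfloor$. Indeed, the rotation instance has probability $1/2$, and each mistake in it costs $1/2$. Let arm $j$ randomize at the start between $\sigma_j^P$ and being mute, so that the regret is exactly $R$. Call this profile $\boldsymbol\sigma^{(j)}$. By (1), its total utility is
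$$W^*-R\ge\sum_i\underline V_i(P)-K\rho.$$
Lemma 14 gives a $\rho$-stable agreement with regret $R$. □

### D.3 Proof of Theorem 8

**Sufficiency.** Divide features, reports and rewards by $M$, and utilities by $\alpha M$. The contract becomes $r-\eta/(\alpha M)$, and Theorem 5 applies.

**Necessity.** Let $w$ be continuous and not of the stated form. We first find finitely supported laws $\mathcal L^+,\mathcal L^0,\mathcal L^-$ with equal variances and strictly decreasing means, whose expected payoffs satisfy
$$w^+=w^0=w^-\qquad\text{or}\qquad w^+<w^0<w^-.\tag{6}$$

*Case 1: $w$ is constant.* Take point masses at $1$, $0$ and $-1$.

*Case 2: $w(x)>w(y)$ for some $x<y$.* By continuity, there is $z\in(x,y)$ with $w(y)<w(z)<w(x)$. Take point masses at $y$, $z$ and $x$.

*Case 3: $w$ is nondecreasing and nonconstant.* By hypothesis $w$ is not affine. Being monotone on $\mathbb R$, it is not a quadratic polynomial either. Fréchet's classical theorem states that a continuous function whose third differences all vanish is a polynomial of degree at most two. So for some $x$ and $h$,
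$$w(x)+3w(x+2h)\ne3w(x+h)+w(x+3h).$$
Consider the law with masses $\frac14,\frac34$ at $x,x+2h$, and the law with masses $\frac34,\frac14$ at $x+h,x+3h$. They have the same mean and variance but different expected payoffs. Let $\mathcal L^0$ be their equal mixture. Shift the law with the smaller payoff slightly upward to get $\mathcal L^+$. Shift the other slightly downward to get $\mathcal L^-$. By continuity, (6) holds.

Let $P$ be the rotation instance for these laws, with $M$ large enough to contain their supports. Each selection of a suboptimal arm, which we call a mistake, costs regret at least some $\Delta_w>0$.

By (6), each mistake raises the arms' total expected payoff, relative to optimal selection, by an amount in an interval $[g_1,g_2]$. Either $g_1=g_2=0$, in which case we put $\beta=1$, or $g_1>0$, in which case we put $\beta=g_1/g_2$. Let $n=\frac12\lfloor T/K\rfloor$.

If the stable profile $\boldsymbol\sigma^P$ causes at least $\beta n$ expected mistakes, its regret is at least $\Delta_w\beta n$. Otherwise, let $\boldsymbol\sigma^{(j)}$ be $\boldsymbol\sigma^P$ with arm $j$ muted. Each such profile causes at least $n$ expected mistakes. Since $g_1n=g_2\beta n$,
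$$\sum_iU_i(\boldsymbol\sigma^{(j)})\ge\sum_iU_i(\boldsymbol\sigma^P)\ge\sum_i\underline V_i(P).$$
Lemma 14 gives a stable lottery over these profiles, and its regret is at least $\Delta_wn$. The theorem follows with $c_w=\Delta_w\beta/2$. □

## E COMPARISON WITH EXISTING STRATEGIC CONTEXTUAL BANDIT ALGORITHMS

Table 1 lists the guarantees as their authors state them. The earlier rates are faster within their restricted settings. None of them covers unrestricted reports.

**Table 1:** Regret guarantees in strategic linear contextual bandits.

| Method | Contract | Main conditions | Behavior covered | Regret |
|---|---|---|---|---|
| OptGTM | $1$ | No under-reporting; constant gap | Nash equilibria | $\widetilde O(dK^2\sqrt{KT})$ |
| COBRA | $1$ | Validity condition; coverage constant $C$ | Over-reporting profiles | $\widetilde O(Cd\sqrt T+\sqrt{KT})$ |
| PALinUCB | $r-\eta$ | Uniformly optimal arm; misreports below the gaps; fee below the optimal mean | Admissible profiles | $\mathrm{poly}(\log T)+O(\mathrm{Expl}_{i^*})$ |
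| PWL | $r-\eta$, any $\eta$ | Equal noise variance | All profiles and cartels | $\widetilde O(K^2T^{4/5})+\sum_i\mathrm{Expl}_i$ |
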